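\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Row}{\mathsf{Row}}
\newcommand{\Col}{\mathsf{Col}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\MMD}{MMD}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
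\title{Polynomial-Time Learning of Non-Reversible Markov Chains from Steady-State Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of fitting a Markov chain on an exponentially large state space to independent samples from its stationary distribution. Without detailed balance this distribution has no closed form in general, and the parameters need not be identifiable. We prove that, for every rapidly mixing family whose transition probabilities are affine in the parameter, proper learning in total variation is polynomial-time equivalent to distinguishing two \emph{given} members of the family. The learner converts each successful test into a cutting plane, and it needs no likelihood, no interventions and no non-degeneracy condition. We then construct the required test for weakly interacting spin systems with arbitrary asymmetric rates of bounded order on an unknown and possibly dense network. This gives a polynomial-time algorithm for learning their steady states, including those of the high-temperature asymmetric kinetic Ising model with bounded in-degree. If the error is measured in maximum mean discrepancy, every rapidly mixing affine family is learnable. An exactly solvable example shows that correlations of bounded order cannot yield the total variation guarantee.
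\end{abstract}

\noindent\textbf{Keywords}: Distribution learning, ellipsoid method, hypothesis testing, kinetic Ising model, non-equilibrium steady states.

\section{Introduction}

Markov chains with many interacting components are standard models of gene regulation, neural activity, epidemics and opinion formation. Often the system cannot be followed in time. A single-cell measurement, for instance, destroys the cell, so the data are independent snapshots of the steady state \cite{NgZeBe17,DeBe18}. The learner knows how the transition probabilities depend on a parameter and must find a parameter whose steady state explains the snapshots.

For reversible local dynamics the steady state is an explicit Markov random field. Fields of order $t$ and bounded interaction strength on $n$ variables can be learned in time $n^{O(t)}$ \cite{Br15,VuMiLoCh16,KlMe17}. Recent results extend this theory to metastable samples and to quantum thermal states \cite{JaLoMiVu24,WaYeCh26,Be26}, again relative to a Gibbs measure of known form. Other algorithms observe trajectories of the chain \cite{GaMoMo24,GaMoMo25}, which snapshots do not provide.

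Without detailed balance, local dynamics can have a steady state with interactions of every order. Dettmer, Nguyen and Berg \cite{DeNgBe16} asked whether such a model can be learned from snapshots even though its stationary probabilities are unknown. They fitted the asymmetric Ising model to correlations of up to three spins. Dettmer and Berg \cite{DeBe18} proposed to propagate the empirical distribution and compare the result with itself. Their estimator is consistent when its objective has a unique maximizer, and their experiments need about $10^8$ samples to reconstruct ten spins to one percent. Neither work bounds the time or the number of samples as the system grows.

A second line of work uses the fact that the generator annihilates every test function in stationary expectation \cite{HaSc95}. If the generator is affine in the parameter, each test function gives a linear equation. Fixed local test functions are used in \cite{BaGuPoLiAr20}, where the error is governed by the conditioning of the resulting linear system. For diffusions, \cite{LoKrSc24,BlLuDr26} take the supremum over a ball of a reproducing kernel Hilbert space and obtain consistent objectives. Numerical methods for affine families are developed in \cite{DeChPe26}. These results do not show that the steady state of the fitted chain is close to the data distribution after polynomially many steps. To our knowledge, whether this can be achieved without a non-degeneracy assumption has remained open, even for weakly interacting spin systems on an unknown network.

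The difficulty is computational. The classical solution of the statistical problem compares all pairs in a net of the parameter set \cite{Ya85,DeLu01}, and it takes time exponential in the number $d$ of parameters. For general families, easy pairwise comparisons are not expected to help. Two given noisy parity distributions are simple to tell apart, while learning an unknown one is believed to be hard \cite{KeMaRoRuScSe94}.

We show that steady states behave differently. Our results are the following. (i) For every affine family with polynomial mixing time $\tau$, proper learning in total variation is possible in polynomial time \emph{if and only if} two given members can be distinguished in polynomial time (Theorems~\ref{thm:alg} and~\ref{thm:equiv}). (ii) Every such family can be learned in polynomial time in maximum mean discrepancy (Theorem~\ref{thm:mmd}). (iii) For spin systems whose interactions are below a constant threshold, the logarithm of a ratio of stationary probabilities has a bounded unbiased estimator that runs in polynomial time (Proposition~\ref{prop:branch}). (iv) Consequently, these systems are properly learnable in total variation in polynomial time, from a single steady state and with no identifiability assumption (Theorem~\ref{thm:spin}). This covers the steady states of high-temperature asymmetric Ising models on unknown graphs of bounded in-degree (Corollary~\ref{cor:ising}).

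The reduction rests on two observations. First, total variation distance from a given steady state is a seminorm of the parameter difference, up to a factor $O(\tau)$. Hence $d$ comparisons near the center of an ellipsoid certify all models in the ellipsoid. Second, a test that separates two models must refute one of them, and summing the test along the refuted chain gives a hyperplane that separates its parameter from the truth. The first observation uses a standard perturbation bound \cite{Mi05}. The second uses the Poisson equation as in Stein's method \cite{Ba88,BrNa19}; candidate models are eliminated through their value functions in a similar way in reinforcement learning \cite{SuJiKrAgLa19}. We combine them with the shallow-cut ellipsoid method \cite{GrLoSc88}. For (iii), Gibbsian expansions of weakly coupled lattice systems are known \cite{MaNe02}. We need an efficient algorithm on dense networks, and obtain it from a branching representation in Fourier space, a device used for the Navier--Stokes equations in \cite{LeSz97}.

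Finally, we construct two weakly interacting systems whose marginals of order less than $q$ coincide and whose distance is $q^{-O(q)}$. Thus the correlations of any fixed order are insufficient for our guarantee.

\section{Preliminaries}

Let $\sX$ be a finite set whose elements are encoded by $n$ bits. We treat measures as row vectors and functions as column vectors, so that $\mu f$ is the integral of $f$ under $\mu$. We write $\|\sigma\|\triangleq\frac12\sum_x|\sigma(x)|$ for the total variation norm and $|v|$ for the Euclidean norm. If $\sigma$ has total mass zero and $f$ takes values in $[0,1]$, then $|\sigma f|\le\|\sigma\|$.

An \emph{affine family} consists of a compact convex set $\Theta\subset\R^d$ and transition matrices $(P_\theta)_{\theta\in\Theta}$ on $\sX$ such that
\[
P_{\theta'}-P_\theta=Q_{\theta'-\theta},
\]
where $v\mapsto Q_v$ is linear. This formula also defines a matrix $P_\theta$, not necessarily stochastic, for $\theta\notin\Theta$. We assume $d\ge2$. Continuous-time chains with bounded rates that are affine in $\theta$ are included, since uniformization preserves the steady state.

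\begin{assumption}\label{as:main}
The following hold for known $\theta^\circ$, $r$, $R$ and a known integer $\tau$.
\begin{enumerate}
\item[(i)] $\Theta$ contains the ball of radius $r$ about $\theta^\circ$ and lies in the ball of radius $R$ about $0$. Given $z\in\R^d$, we can decide whether $z\in\Theta$, and if it is not, find $w\ne0$ with $\langle w,\theta\rangle\le\langle w,z\rangle$ for all $\theta\in\Theta$.
\item[(ii)] Given $\theta\in\Theta$ and $x\in\sX$, we can sample from $P_\theta(x,\cdot)$.
\item[(iii)] $\|P_\theta^\tau(x,\cdot)-P_\theta^\tau(y,\cdot)\|\le\frac12$ for all $\theta\in\Theta$ and $x,y\in\sX$.
\end{enumerate}
The operations in (i) and (ii) take time polynomial in the size $s\triangleq n+d+\tau+R/r$.
\end{assumption}

This assumption is in force through Section~\ref{sec:alg}. Condition (iii) implies that
\begin{equation}\label{eq:mix}
\|\sigma P_\theta^t\|\le2^{-\lfloor t/\tau\rfloor}\|\sigma\|\qquad\text{whenever $\sigma$ has total mass zero.}
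\end{equation}
Therefore $P_\theta$ has a unique stationary distribution $\mu_\theta$, which is also its only invariant signed measure of mass one. For a known $\theta$, we can sample from $\mu_\theta$ up to error $\omega$ by running the chain for $\tau\lceil\log_2(1/\omega)\rceil$ steps.

We count arithmetic operations on real numbers, including square roots, exponentials, logarithms and draws of uniform random numbers. Running times are expectations over the internal randomness of an algorithm. The notation $\widetilde O$ hides logarithmic factors.

\section{Steady-State Learning Problem}

The learner receives independent samples, called \emph{snapshots}, from $\mu_*\triangleq\mu_{\theta^*}$, where $\theta^*\in\Theta$ is unknown. In this section we define the learning and testing problems and reduce testing to learning.

\begin{definition}
The family is \emph{efficiently learnable} if there is an algorithm that, given $\varepsilon,\delta\in(0,1)$ and $N$ snapshots, returns $\hat\theta\in\Theta$ such that
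\[
\Pr\big(\|\mu_{\hat\theta}-\mu_*\|\le\varepsilon\big)\ge1-\delta\qquad\text{for every }\theta^*\in\Theta.
\]
Both $N$ and the running time on every input must be polynomial in $s$, $1/\varepsilon$ and $1/\delta$.
\end{definition}

\begin{definition}
A \emph{pair test} with resolution $\eta$ and advantage $\gamma\in(0,1]$ is a randomized algorithm that receives $\theta,\theta'\in\Theta$ and $x\in\sX$, and returns a number in $[0,1]$ whose mean $f_{\theta,\theta'}(x)$ satisfies
\[
\|\mu_\theta-\mu_{\theta'}\|\ge\eta\quad\Longrightarrow\quad|\mu_\theta f_{\theta,\theta'}-\mu_{\theta'}f_{\theta,\theta'}|\ge\gamma.
\]
The family is \emph{efficiently testable} if it has such a test, taking $\eta\in(0,1)$ as a further input, for which $1/\gamma$ and the running time are polynomial in $s$ and $1/\eta$.
\end{definition}

A pair test involves no unknown parameter. It can be a likelihood ratio test, or any classifier trained on simulations of the two models that attains the stated advantage.

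For $\theta\in\Theta$, define a seminorm on $\R^d$ by $\rho_\theta(v)\triangleq\|\mu_\theta Q_v\|$. Although $\theta\mapsto\mu_\theta$ is nonlinear, this seminorm controls distances on all of $\Theta$.

\begin{proposition}\label{prop:seminorm}
For all $\theta,\theta'\in\Theta$ and $v\in\R^d$,
\[
\tfrac12\,\rho_\theta(\theta'-\theta)\le\|\mu_\theta-\mu_{\theta'}\|\le2\tau\,\rho_\theta(\theta'-\theta),
\qquad \rho_\theta(v)\le|v|/r.
\]
\end{proposition}

\begin{proof}
By stationarity,
\[
\mu_\theta Q_{\theta'-\theta}=\mu_\theta(P_{\theta'}-I)=(\mu_\theta-\mu_{\theta'})(P_{\theta'}-I).
\]
The last expression gives the first inequality. The middle expression and telescoping give $\|\mu_\theta P_{\theta'}^\tau-\mu_\theta\|\le\tau\rho_\theta(\theta'-\theta)$. Hence, by \eqref{eq:mix},
\[
\|\mu_\theta-\mu_{\theta'}\|\le\|\mu_\theta-\mu_\theta P_{\theta'}^\tau\|+\|(\mu_\theta-\mu_{\theta'})P_{\theta'}^\tau\|
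\le\tau\rho_\theta(\theta'-\theta)+\tfrac12\|\mu_\theta-\mu_{\theta'}\|,
\]
which is the second inequality. If $|v|=r$, then $\mu_\theta Q_v=\mu_\theta P_{\theta^\circ+v}-\mu_\theta P_{\theta^\circ}$ is a difference of probability measures. The last claim follows by homogeneity.
\end{proof}

A learner does not immediately provide a test, because we may be unable to recognize which distribution its output represents. Proposition~\ref{prop:seminorm} resolves this by allowing us to average the outputs.

\begin{proposition}\label{prop:converse}
An efficiently learnable family is efficiently testable.
\end{proposition}

\begin{proof}
Run the learner with $\varepsilon=\delta=\eta/(32\tau)$, and let $N$ be its sample size. Let $Y$ and $Y'$ be its outputs on independent data from $\mu_\theta$ and $\mu_{\theta'}$. Their means $y$ and $y'$ lie in $\Theta$. By Proposition~\ref{prop:seminorm} and Jensen's inequality,
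\[
\|\mu_y-\mu_\theta\|\le2\tau\,\E\rho_\theta(Y-\theta)\le4\tau\,\E\|\mu_Y-\mu_\theta\|\le4\tau(\varepsilon+\delta)=\eta/4.
\]
The same bound holds for $y'$ and $\theta'$. If $\|\mu_\theta-\mu_{\theta'}\|\ge\eta$, it follows that $\|\mu_y-\mu_{y'}\|\ge\eta/2$. Another application of Proposition~\ref{prop:seminorm} gives $|y-y'|\ge\eta r/(4\tau)$.

We now use a hybrid argument \cite{GoMi84}. On input $x$, generate $Y$ and $Y'$ and choose $j$ uniformly from $\{1,\ldots,N\}$. Let $Z$ be the output of the learner on the sequence consisting of $j-1$ fresh samples from $\mu_\theta$, the point $x$, and $N-j$ fresh samples from $\mu_{\theta'}$. Return
\[
\frac12+\frac{\langle Y-Y',Z\rangle}{4R^2}\in[0,1].
\]
By telescoping over $j$, the means of $Z$ under $x\sim\mu_\theta$ and $x\sim\mu_{\theta'}$ differ by $(y-y')/N$. Since $Z$ is independent of $(Y,Y')$, the advantage is
\[
\frac{|y-y'|^2}{4R^2N}\ge\frac{\eta^2r^2}{64\tau^2R^2N}\triangleq2\gamma.
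\]
Finally, generate each of the at most $3N$ auxiliary samples by simulation, up to error $\gamma/(6N)$. This changes each of the two means by at most $\gamma/2$ and leaves an advantage of at least $\gamma$.
\end{proof}

\section{Stationarity Constraints and the Cutting-Plane Formulation}

For the opposite reduction we maintain an ellipsoid $\cE=\{c+\Gamma y:|y|\le1\}$ containing $\theta^*$, where $\Gamma$ is invertible. Its \emph{probes} are the $d+1$ points
\[
z_0\triangleq c,\qquad z_a\triangleq c+\frac{1}{2d}\,\Gamma e_a,\quad a=1,\ldots,d.
\]
By the Cauchy--Schwarz inequality, every $\theta\in\cE$ can be written as
\begin{equation}\label{eq:span}
\theta=z_0+\sum_{a=1}^d\lambda_a(z_a-z_0),\qquad\sum_{a=1}^d|\lambda_a|\le2d^{3/2}.
\end{equation}

Let $f:\sX\to[0,1]$ be the mean of a randomized procedure with values in $[0,1]$. Given $z\in\Theta$, an integer $T\ge1$ and the empirical distribution $\pi$ of $M$ snapshots, define
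\begin{equation}\label{eq:ell}
V\triangleq\sum_{t=0}^{T-1}P_z^tf,\qquad\ell(\theta)\triangleq\pi(P_\theta V-V).
\end{equation}
Since $V$ is computed at the fixed parameter $z$, the function $\ell$ is affine on $\R^d$. It nearly vanishes at $\theta^*$, while its value at $z$ is the discrepancy that $f$ detects between $\mu_z$ and the data.

\begin{proposition}\label{prop:ell}
For $\zeta,\delta'\in(0,1)$, the following hold.
\begin{enumerate}
\item[(i)] $|\ell|\le T$ on $\Theta$, and $|\ell(z)-(\mu_zf-\pi f)|\le2^{-\lfloor T/\tau\rfloor}$.
\item[(ii)] If $f$ and $z$ are chosen before the snapshots are drawn, each of the events $|\ell(\theta^*)|>\zeta$ and $|\pi f-\mu_*f|>\zeta$ has probability at most $2\exp(-M\zeta^2/(2T^2))$.
\item[(iii)] If the probes of $\cE$ lie in $\Theta$, we can compute an affine function $\tilde\ell$ that satisfies $\sup_\cE|\tilde\ell-\ell|\le\zeta$ with probability at least $1-\delta'$. This takes no further snapshots, and a number of transitions and calls to the procedure that is polynomial in $d$, $T$, $1/\zeta$ and $\log(1/\delta')$.
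\end{enumerate}
\end{proposition}

\begin{proof}
Since $0\le V\le T$, we have $|P_\theta V-V|\le T$ for $\theta\in\Theta$. Telescoping gives $\ell(z)=\pi P_z^Tf-\pi f$, so (i) follows from \eqref{eq:mix}. Stationarity gives $\mu_*(P_{\theta^*}V-V)=0$, so (ii) is Hoeffding's inequality.

For (iii), fix a probe $z_a$. Draw $X\sim\pi$, then $X'\sim P_{z_a}(X,\cdot)$, and draw $t$ uniformly from $\{0,\ldots,T-1\}$. Run $P_z$ for $t$ steps from each of $X'$ and $X$, and apply the procedure to the two endpoints. The difference of the outputs, multiplied by $T$, lies in $[-T,T]$ and has mean $\ell(z_a)$. By averaging, we estimate all $d+1$ values $\ell(z_a)$ to accuracy $\zeta/(5d^{3/2})$ with probability at least $1-\delta'$. Let $\tilde\ell$ be the affine interpolant of these estimates. By \eqref{eq:span}, its error on $\cE$ is at most $(1+4d^{3/2})\zeta/(5d^{3/2})\le\zeta$.
\end{proof}

The probes are close enough to the center that a hyperplane through any of them reduces the volume. This is the standard shallow cut \cite[Section 3.3]{GrLoSc88}; we include the calculation.

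\begin{proposition}\label{prop:cut}
Given a probe $z$ of $\cE$ and $w\ne0$, we can compute in polynomial time an ellipsoid $\cE'$ such that
\[
\cE'\supset\{\theta\in\cE:\langle w,\theta\rangle\le\langle w,z\rangle\},\qquad\vol(\cE')\le e^{-1/(8(d+1))}\vol(\cE).
\]
\end{proposition}

\begin{proof}
After an affine change of coordinates, $\cE$ is the unit ball and the set to be covered lies in $\{|y|\le1,\ y_1\le1/(2d)\}$. Put $u=1/(2d+2)$ and $b^2=(d^2-\frac14)/(d^2-1)$, and let $\cE'$ be given by
\[
\frac{(y_1+u)^2}{(1-u)^2}+\frac{y_2^2+\cdots+y_d^2}{b^2}\le1.
\]
On the unit ball the left side is at most $(y_1+u)^2/(1-u)^2+(1-y_1^2)/b^2$. This function of $y_1$ is convex and equals $1$ at $y_1=-1$ and at $y_1=1/(2d)$, which proves the inclusion. The ratio of volumes is
\[
(1-u)\,b^{d-1}\le\exp\Big(-\frac1{2(d+1)}+\frac3{8(d+1)}\Big)=e^{-1/(8(d+1))}.\qedhere
\]
\end{proof}

We refer to the replacement of $\cE$ by $\cE'$ as \emph{cutting at $z$ with $w$}.

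\section{Test-and-Cut Algorithm}\label{sec:alg}

Suppose that we have a pair test with resolution $\eta=\varepsilon/(8\tau d^{3/2})$ and advantage $\gamma$. Set
\begin{gather*}
\zeta\triangleq\frac\gamma{16},\qquad T\triangleq\tau\Big\lceil\log_2\frac1\zeta\Big\rceil,\\
H\triangleq\Big\lfloor8d(d+1)\log\frac{RT}{r\zeta}\Big\rfloor+1,\qquad
M\triangleq\Big\lceil\frac{2T^2}{\zeta^2}\log\frac{12dH}{\delta}\Big\rceil.
\end{gather*}

\begin{algorithm}[H]
\caption{Test and Cut}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $\cE$ be the ball of radius $R$ about $0$
\FOR{$h=1,\ldots,H$}
\STATE Let $z_0,\ldots,z_d$ be the probes of $\cE$
\IF{some probe $z$ lies outside $\Theta$}
\STATE Cut at $z$ with the vector $w$ of Assumption~\ref{as:main}(i)
\ELSE
\STATE Draw $M$ fresh snapshots, with empirical distribution $\pi$
\STATE Form the $2d$ pairs $(f,z)$ with $f=f_{z_0,z_a}$, $z\in\{z_0,z_a\}$ and $1\le a\le d$
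\STATE For each pair, compute $\tilde\ell$ by Proposition~\ref{prop:ell}(iii) with $\delta'=\delta/(4dH)$
\STATE If $|\tilde\ell(z)|\le4\zeta$ for every pair, \textbf{return} $z_0$
\STATE Otherwise, choose a violating pair, set $w=\sign(\tilde\ell(z))\nabla\tilde\ell$, and cut at $z$ with $w$ if $w\neq0$
\ENDIF
\ENDFOR
\STATE \textbf{Return} $\theta^\circ$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
With probability at least $1-\delta$, the output $\hat\theta\in\Theta$ of Algorithm~\ref{alg:main} satisfies $\|\mu_{\hat\theta}-\mu_*\|\le\varepsilon$. The algorithm uses at most $HM=\widetilde O(d^2\tau^2/\gamma^2)$ snapshots. Its number of operations and of calls to the pair test is polynomial in $s$, $1/\gamma$ and $\log(1/\delta)$.
\end{theorem}

\begin{proof}
The bounds on the resources follow from Propositions~\ref{prop:ell}(iii) and~\ref{prop:cut}. In each round, the pairs $(f,z)$ are determined by the previous rounds. By Proposition~\ref{prop:ell} and a union bound, with probability at least $1-\delta$, every pair in every round satisfies
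\begin{equation}\label{eq:good}
|\ell(\theta^*)|\le\zeta,\qquad|\pi f-\mu_*f|\le\zeta,\qquad\sup_\cE|\tilde\ell-\ell|\le\zeta.
\end{equation}
Indeed, there are at most $3dH$ events of the first two kinds, each failing with probability at most $\delta/(6dH)$, and at most $2dH$ of the third kind. We assume \eqref{eq:good} from now on.

We first show that $\cE$ always contains the set
\[
\Theta_*\triangleq\Big(1-\frac\zeta T\Big)\theta^*+\frac\zeta T\,\Theta,
\]
which satisfies $\theta^*\in\Theta_*\subset\Theta$. The inclusion holds initially and is preserved by cuts at probes outside $\Theta$. Consider a cut made with a violating pair. Since $\ell$ is affine, $|\ell(\theta^*)|\le\zeta$ and $|\ell|\le T$ on $\Theta$, we have $|\ell|\le2\zeta$ on $\Theta_*$. By induction $\Theta_*\subset\cE$, so
\[
|\tilde\ell(\theta)|\le3\zeta<|\tilde\ell(z)|\qquad\text{for all }\theta\in\Theta_*.
\]
Hence $\langle w,\theta-z\rangle<0$ on $\Theta_*$. In particular $w\ne0$, and the cut preserves $\Theta_*$.

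The set $\Theta_*$ contains a ball of radius $r\zeta/T$. By Proposition~\ref{prop:cut}, after $H$ cuts the volume of $\cE$ would be smaller than that of this ball. The algorithm therefore returns $z_0$ in some round. In that round every pair satisfies
\begin{equation}\label{eq:stop}
|\mu_zf-\mu_*f|\le|\tilde\ell(z)|+|\tilde\ell(z)-\ell(z)|+2^{-T/\tau}+|\pi f-\mu_*f|\le7\zeta.
\end{equation}
Applying this to $z_0$ and $z_a$ gives $|(\mu_{z_0}-\mu_{z_a})f_{z_0,z_a}|\le14\zeta<\gamma$. By the definition of a pair test, $\|\mu_{z_0}-\mu_{z_a}\|<\eta$, and so $\rho_{z_0}(z_a-z_0)\le2\eta$ for every $a$. Since $\theta^*\in\cE$, the representation \eqref{eq:span} and Proposition~\ref{prop:seminorm} yield
\[
\|\mu_{z_0}-\mu_*\|\le2\tau\rho_{z_0}(\theta^*-z_0)\le2\tau\cdot2d^{3/2}\cdot2\eta=\varepsilon.\qedhere
\]
\end{proof}

Theorem~\ref{thm:alg} and Proposition~\ref{prop:converse} together give the following characterization.

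\begin{theorem}\label{thm:equiv}
An affine family satisfying Assumption~\ref{as:main} is efficiently learnable if and only if it is efficiently testable.
\end{theorem}

\begin{remark}
The two conditions are not expected to hold for every family. If each transition draws afresh from a mixture of a uniform and a pseudorandom string, then $\tau=1$, and a pair test would break the generator.
\end{remark}

No test is needed for a weaker metric. Let $K$ be a positive semi-definite kernel on $\sX$ with $K(x,x)\le1$ that can be evaluated in polynomial time. For signed measures, put $\langle\sigma,\sigma'\rangle_K\triangleq\sum_{x,y}\sigma(x)K(x,y)\sigma'(y)$. The maximum mean discrepancy \cite{GrBoRaScSm12} is $\MMD(\mu,\mu')\triangleq\langle\mu-\mu',\mu-\mu'\rangle_K^{1/2}$. It is at most $2\|\mu-\mu'\|$.

\begin{theorem}\label{thm:mmd}
For every affine family satisfying Assumption~\ref{as:main}, we can find $\hat\theta\in\Theta$ such that $\MMD(\mu_{\hat\theta},\mu_*)\le\varepsilon$ with probability at least $1-2\delta$, in time polynomial in $s$, $1/\varepsilon$ and $\log(1/\delta)$.
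\end{theorem}

\begin{proof}
Let $\pi'$ be the empirical distribution of $M'$ separate snapshots. We have $\E\MMD(\pi',\mu_*)^2\le1/M'$, and changing one snapshot changes the discrepancy by at most $2/M'$. By McDiarmid's inequality, $M'=O(\varepsilon^{-2}\log(2/\delta))$ ensures $\MMD(\pi',\mu_*)\le\varepsilon/4$ with probability at least $1-\delta$.

Run Algorithm~\ref{alg:main} with $\gamma=\varepsilon^2/4$, and in each round use only the pair $(f,z_0)$ defined as follows. Fix $x_0\in\sX$ and let $\nu=P_{z_0}^T(x_0,\cdot)$. Then $f(x)$ is the mean of
\[
\tfrac12+\tfrac14\big(K(x,Y)-K(x,Y')\big)\in[0,1],\qquad Y\sim\nu,\quad Y'\sim\pi'.
\]
The proof of Theorem~\ref{thm:alg} applies unchanged up to and including \eqref{eq:stop}. Let $\Delta=\MMD(\mu_{z_0},\mu_*)$ in the last round. Since $\MMD(\nu,\mu_{z_0})\le2\zeta\le\varepsilon/4$, we obtain
\[
\frac{7\varepsilon^2}{64}=7\zeta\ge(\mu_{z_0}-\mu_*)f=\tfrac14\langle\nu-\pi',\mu_{z_0}-\mu_*\rangle_K\ge\tfrac14\Delta\Big(\Delta-\frac\varepsilon2\Big).
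\]
This forces $\Delta<\varepsilon$.
\end{proof}

\section{Application to Non-Reversible Spin Systems}

Let $\sX=\{-1,1\}^n$. We write $x^i$ for $x$ with spin $i$ flipped, and $\chi_S(x)\triangleq\prod_{i\in S}x_i$. At each step the chain chooses $i$ uniformly and sets spin $i$ to $+1$ with probability $(1+g_i(x))/2$ and to $-1$ otherwise, where
\[
g_i=m_i+b_i,\qquad b_i=\sum_{1\le|S|\le k}b_{i,S}\,\chi_S.
\]
The function $g_i$ may depend on $x_i$, and no symmetry is imposed. Fix $\alpha\in(0,\frac12]$ and put $\kappa\triangleq\alpha^3/100$. Let $\Theta_{n,k,\alpha}$ be the set of all $\theta=(m_i,b_{i,S})_{i,S}$ such that, for every $i$,
\begin{equation}\label{eq:class}
|m_i|\le1-\alpha,\qquad\sum_S|b_{i,S}|\le\kappa,\qquad\sum_j\sum_{S\ni i}|b_{j,S}|\le\kappa.
\end{equation}
The last two conditions bound the total influence that a spin receives and exerts. They do not restrict its number of neighbors, and the threshold $\kappa$ depends on neither $n$ nor $k$. We regard $k$ as fixed.

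\begin{proposition}\label{prop:spinmix}
This family satisfies Assumption~\ref{as:main} with $d\le n(n+1)^k$, $\theta^\circ=0$, $r=\kappa/\sqrt d$, $R=\sqrt n$ and $\tau=\lceil n\log(2n)/(1-\kappa)\rceil$.
\end{proposition}

\begin{proof}
The transition probabilities are affine in $\theta$, and $|g_i|\le1-\alpha+\kappa<1$. The radii follow from \eqref{eq:class}, and the sign vector of a violated constraint is a separating vector. For mixing, start two chains at $x$ and $x^i$, update the same spin in both, and couple its new values optimally. The expected Hamming distance becomes
\[
1-\frac1n+\frac1n\sum_j\frac{|g_j(x)-g_j(x^i)|}2\le1-\frac{1-\kappa}n.
\]
Path coupling \cite{BuDy97} extends this contraction factor to all pairs of states. Their laws after $t$ steps are therefore within $ne^{-(1-\kappa)t/n}$ of each other.
\end{proof}

It remains to construct a pair test, for which we compute ratios of stationary probabilities when $\theta$ is known. Let $D_iu(x)\triangleq u(x^i)-u(x)$, and consider a distribution of the form
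\begin{equation}\label{eq:ansatz}
\mu(x)\propto e^{u(x)}\prod_j(1+m_jx_j).
\end{equation}
Define
\[
a_j(x)\triangleq\frac{1-m_jx_j}2,\quad\varphi_j(x)\triangleq\frac{x_ja_j(x)}{1+m_jx_j},\quad\tilde b_j(x)\triangleq b_j(x^j),\quad\cL u\triangleq\sum_ja_jD_ju.
\]
Once chosen, spin $j$ flips with probability $c_j=(1-x_jg_j)/2=a_j-x_jb_j/2$. Moreover, $c_j(x^j)\mu(x^j)/\mu(x)=(a_j+\varphi_j\tilde b_j)e^{D_ju}$, with the right side evaluated at $x$. Consequently,
\begin{equation}\label{eq:balance}
n\,\frac{\mu P_\theta-\mu}{\mu}=\cL u+\sum_j\cG(Du)_j,
\end{equation}
where, for an \emph{array} $U=(U_1,\ldots,U_n)$ of functions on $\sX$,
\begin{equation}\label{eq:G}
\cG(U)_j\triangleq\frac{x_j}2\,b_j+\varphi_j\tilde b_j\,e^{U_j}+a_j\big(e^{U_j}-1-U_j\big).
\end{equation}

We next invert $\cL$ up to constants. Write $m_A\triangleq\prod_{i\in A}m_i$, and define a linear operator by
\[
\cR\chi_S\triangleq\sum_{\emptyset\ne A\subset S}\frac{(|A|-1)!\,|S\setminus A|!}{|S|!}\;m_{S\setminus A}\,\chi_A.
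\]
We have $\cL\chi_A=-|A|\chi_A+\sum_{i\in A}m_i\chi_{A\setminus\{i\}}$. For $S\neq\emptyset$, the coefficient of $\chi_S$ in $\cL\cR\chi_S$ is thus $-1$. For $\emptyset\ne A\subsetneq S$, the coefficient of $\chi_A$ is
\[
\frac{m_{S\setminus A}}{|S|!}\Big(-|A|!\,|S\setminus A|!+|S\setminus A|\cdot|A|!\,(|S\setminus A|-1)!\Big)=0.
\]
Hence $\cL\cR f+f$ is constant for every $f$. For an array $F$, put
\[
(\cT F)_i\triangleq D_i\,\cR\sum_jF_j.
\]

\begin{proposition}\label{prop:fixed}
If $U=\cT\cG(U)$, then for all $i$ and $x$,
\[
\log\frac{\mu_\theta(x^i)}{\mu_\theta(x)}=\log\frac{1-m_ix_i}{1+m_ix_i}+U_i(x).
\]
\end{proposition}

\begin{proof}
Take $u=\cR\sum_j\cG(U)_j$ in \eqref{eq:ansatz}. Then $Du=U$, and the right side of \eqref{eq:balance} is constant. Thus $\mu P_\theta-\mu$ is a multiple of $\mu$. It has total mass zero, so it vanishes, and $\mu=\mu_\theta$.
\end{proof}

A solution $U$ may have exponentially many Fourier coefficients, so we sample them. Write $f=\sum_S\hat f(S)\chi_S$ and $\Pi_if\triangleq\sum_{S\ni i}\hat f(S)\chi_S$. Note that $D_i=-2\Pi_i$.

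\begin{definition}
A \emph{$B$-sampler} for an array $F$ consists of two randomized procedures, each returning a weight $W\in[-B,B]$ and a set $S$.
\begin{enumerate}
\item[(i)] $\Row(j)$ satisfies $\E[W\chi_S]=F_j$.
\item[(ii)] $\Col(i)$ also returns an index $\hat\jmath$, and satisfies $\E[W\,1_{\{\hat\jmath=j\}}\chi_S]=\Pi_iF_j$ for every $j$. Its weight is zero unless $i\in S$.
\end{enumerate}
\end{definition}

The following result shows that samplers are preserved by the operations that make up $\cT\cG$.

\begin{proposition}\label{prop:sampler}
The following samplers exist, and use polynomial time apart from the stated calls.
\begin{enumerate}
\item[(i)] An array given by a list of its coefficients has a $B$-sampler if $\sum_S|\hat F_j(S)|\le B$ for all $j$ and $\sum_j\sum_{S\ni i}|\hat F_j(S)|\le B$ for all $i$.
\item[(ii)] If $F^1,\ldots,F^p$ have samplers with bounds $B_1,\ldots,B_p$, then $(F^1_j\cdots F^p_j)_j$ has a $pB_1\cdots B_p$-sampler that makes one call for each factor.
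\item[(iii)] If $F$ has a $B$-sampler, then $\cT F$ has a $(2B/\alpha)$-sampler that calls it once.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), choose each relevant coefficient with probability $|\hat F_j(S)|/B$ and return the weight $B\sign\hat F_j(S)$. With the remaining probability, return weight zero.

For (ii), $\Row(j)$ calls $\Row(j)$ independently for each factor, multiplies the weights and takes the symmetric difference of the sets. The procedure $\Col(i)$ chooses $l$ uniformly from $\{1,\ldots,p\}$. It calls $\Col(i)$ for $F^l$, which supplies $\hat\jmath$, and then $\Row(\hat\jmath)$ for the other factors. Let $(W_1,S_1),\ldots,(W_p,S_p)$ be the results, and let $S$ be the symmetric difference of the sets. Return $S$, $\hat\jmath$ and the weight $pW_1\cdots W_p$ if $i\in S$ and $l$ is the smallest index with $i\in S_l$. Otherwise return weight zero. Every tuple $(S_1,\ldots,S_p)$ with $i\in S$ is counted for exactly one $l$, and on the event $\hat\jmath=j$ it contributes $\hat F^1_j(S_1)\cdots\hat F^p_j(S_p)\chi_S$ in expectation. These contributions sum to $\Pi_i(F_j^1\cdots F_j^p)$.

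For (iii), observe that $\Pi_i\cR\chi_S=0$ if $i\notin S$. If $i\in S$, there are $\binom{|S|-1}{t}$ sets $A$ with $i\in A\subset S$ and $|S\setminus A|=t$. Therefore
\begin{equation}\label{eq:delete}
\Pi_i\cR\chi_S=\frac1{|S|}\sum_{t=0}^{|S|-1}\E\big[m_{S\setminus A_t}\,\chi_{A_t}\big],
\end{equation}
where $A_t$ is obtained from $S$ by deleting a uniformly random $t$-element subset of $S\setminus\{i\}$. To implement $\Row(i)$, obtain $(W,S)$ from the procedure $\Col(i)$ of $F$, so that $\E[W\chi_S]=\Pi_i\sum_jF_j$. Draw an integer $t\ge0$ with probability $\alpha(1-\alpha)^t$. If $W=0$ or $t\ge|S|$, return weight zero. Otherwise return $A=A_t$ with the weight
\[
W'=-\frac{2W\,m_{S\setminus A}}{|S|\,\alpha(1-\alpha)^t},\qquad|W'|\le\frac{2B}{\alpha|S|}.
\]
By \eqref{eq:delete}, $\E[W'\chi_A]=(\cT F)_i$. The procedure $\Col(i)$ does the same, chooses $\hat\jmath$ uniformly from $A$, and returns the weight $|A|W'$. This weight is bounded by $2B/\alpha$, and
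\[
\E\big[|A|W'\,1_{\{\hat\jmath=j\}}\chi_A\big]=\Pi_j(\cT F)_i=\Pi_i(\cT F)_j,
\]
because $\Pi_i$ and $\Pi_j$ commute.
\end{proof}

\begin{proposition}\label{prop:branch}
Let $B=\alpha/10$. For every $\theta\in\Theta_{n,k,\alpha}$, the equation $U=\cT\cG(U)$ has a solution with a $B$-sampler that runs in polynomial time.
\end{proposition}

\begin{proof}
Suppose first that an array $U$ has a $B$-sampler. For a function of one spin, the sum of the absolute Fourier coefficients equals the supremum norm. By Proposition~\ref{prop:sampler}(i), the arrays $(x_j/2)_j$, $a$, $\varphi$, $b$ and $\tilde b$ therefore have samplers with bounds $\frac12$, $1$, $1/\alpha$, $\kappa$ and $\kappa$. Expand the exponentials in \eqref{eq:G} and note that $\kappa/\alpha=B^2$. Proposition~\ref{prop:sampler}(ii) gives the following samplers for the terms of $\cG(U)$:
\[
\begin{array}{lll}
\text{term}&\text{bound}&\text{calls for }U\\ \hline
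x_jb_j/2&\kappa&0\\
\varphi_j\tilde b_jU_j^p/p!\quad(p\ge0)&(p+2)B^{p+2}/p!&p\\
a_jU_j^p/p!\quad(p\ge2)&(p+1)B^p/p!&p
\end{array}
\]
Since $B\le1/20$, the sum of the bounds is at most
\[
B^2\Big(1+(2+B)e^B+\tfrac32e^B\Big)\le5B^2.
\]
Choose a term with bound $\beta$ with probability $\beta/(5B^2)$, call its sampler, and multiply the weight by $5B^2/\beta$. With the remaining probability, return weight zero. This is a $5B^2$-sampler for $\cG(U)$. Since $10B^2/\alpha=B$, Proposition~\ref{prop:sampler}(iii) turns it into a $B$-sampler for $\cT\cG(U)$. The number of its calls for $U$ has a fixed law, with mean
\[
\frac1{5B^2}\Big(\sum_{p\ge0}\frac{p(p+2)B^{p+2}}{p!}+\sum_{p\ge2}\frac{p(p+1)B^p}{p!}\Big)\le\frac{B(3+B)e^B+3e^B}5\le\frac34.
\]

Now answer every call for $U$ recursively by this same construction, with fresh randomness. The calls form a Galton--Watson tree with mean offspring at most $\frac34$. The recursion thus terminates almost surely, makes at most four calls in expectation, and returns weights in $[-B,B]$.

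Let $U^{(0)}=0$ and $U^{(t+1)}=\cT\cG(U^{(t)})$. If all calls at depth $t$ return weight zero, the recursion is a $B$-sampler for $U^{(t)}$. Its output can be coupled to agree with that of the full recursion with probability at least $1-(3/4)^t$. As the weights are bounded, $U^{(t)}$ converges to an array $U$ for which the full recursion is a $B$-sampler. The map $\cT\cG$ is continuous on the finite-dimensional space of arrays, so $U=\cT\cG(U)$.
\end{proof}

We can now state the learning guarantee for spin systems.

\begin{theorem}\label{thm:spin}
Fix $k$. Given snapshots from $\mu_{\theta^*}$ for an arbitrary $\theta^*\in\Theta_{n,k,\alpha}$, we can find $\hat\theta\in\Theta_{n,k,\alpha}$ such that $\|\mu_{\hat\theta}-\mu_{\theta^*}\|\le\varepsilon$ with probability at least $1-\delta$. The algorithm uses $\widetilde O(n^4d^5/\varepsilon^2)$ snapshots, where $d\le n(n+1)^k$, and runs in time polynomial in $n$, $1/\alpha$, $1/\varepsilon$ and $\log(1/\delta)$.
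\end{theorem}

\begin{proof}
We construct a polynomial-time pair test with resolution $\eta$ and advantage $\eta/4$. The claim then follows from Theorem~\ref{thm:alg} and Proposition~\ref{prop:spinmix}.

Let $\omega=\eta/12$, let $\mathbf 1$ be the state with all spins equal to $+1$, and define
\[
\Lambda(x)\triangleq\log\frac{\mu_\theta(x)}{\mu_\theta(\mathbf1)}-\log\frac{\mu_{\theta'}(x)}{\mu_{\theta'}(\mathbf1)}.
\]
Join $\mathbf1$ to $x$ by at most $n$ flips. By Propositions~\ref{prop:fixed} and~\ref{prop:branch}, $\Lambda(x)$ is an explicit quantity plus the mean of a random variable that is bounded by $2nB$ and can be sampled in polynomial time. Averaging gives an estimate $\hat\Lambda(x)$ whose error is at most $\omega/2$ with probability at least $1-\omega/2$. On input $x$, the test draws $x'\sim\mu_{\theta'}$, computes two independent estimates, and returns
\[
\tfrac12+\tfrac12\sign\big(\hat\Lambda(x)-\hat\Lambda(x')\big),\qquad\sign0\triangleq0.
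\]

Let $\psi(x,x')$ be the expected value of the sign. This function is antisymmetric, so it has mean zero when $x\sim\mu_{\theta'}$. Put $p(x,x')=\mu_\theta(x)\mu_{\theta'}(x')$ and $\bar p(x,x')=p(x',x)$, so that $\log(p/\bar p)=\Lambda(x)-\Lambda(x')$. If $|\log(p/\bar p)|>\omega$, the estimated sign is correct with probability at least $1-\omega$. Otherwise $|p-\bar p|\le\omega(p+\bar p)$. In both cases,
\[
(p-\bar p)\,\psi\ge|p-\bar p|-2\omega(p+\bar p).
\]
By antisymmetry, and since passing to a marginal cannot increase total variation distance,
\[
\sum_{x,x'}p\,\psi=\frac12\sum_{x,x'}(p-\bar p)\,\psi\ge\|p-\bar p\|-2\omega\ge\|\mu_\theta-\mu_{\theta'}\|-2\omega.
\]
Thus the advantage is at least $\eta/2-\omega$. Generating $x'$ by simulation up to error $\omega$ costs at most $2\omega$ more, which leaves $\eta/2-3\omega=\eta/4$.
\end{proof}

The asymmetric kinetic Ising model of \cite{DeNgBe16,DeBe18} is the case $g_i(x)=\tanh(h_i+\sum_jJ_{ij}x_j)$. It is not affine in $(h,J)$, but it is contained in our family when the in-degree is bounded and the temperature is high.

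\begin{corollary}\label{cor:ising}
Suppose that each row of $J$ has at most $k$ nonzero entries, in unknown positions, and that for every $i$,
\[
|\tanh h_i|\le1-2\alpha,\qquad\sum_j|J_{ij}|\le\frac{\alpha^3}{200},\qquad\sum_j|J_{ji}|\le\frac{\alpha^3}{200}.
\]
Then, with the resources and confidence of Theorem~\ref{thm:spin}, we can find a chain in $\Theta_{n,k,\alpha}$ whose steady state is within $\varepsilon$ of the steady state of the Ising model in total variation.
\end{corollary}

\begin{proof}
Each $g_i$ depends on at most $k$ spins, so it has degree at most $k$. It remains to check \eqref{eq:class}. Let $\lambda=\kappa/2$. Since $|\tanh|\le1$ on the strip $|\operatorname{Im}z|\le\pi/4$, the $p$th Taylor coefficient of $\tanh$ at a real point is at most $(4/\pi)^p$ in absolute value. The absolute Fourier coefficients of $(\sum_jJ_{ij}x_j)^p$ sum to at most $\lambda^p$. Those indexed by sets containing a given $l$ sum to at most $p|J_{il}|\lambda^{p-1}$. Hence the absolute coefficients of $g_i-\tanh h_i$ sum to at most $\sum_{p\ge1}(4\lambda/\pi)^p\le\kappa$. This gives the first two conditions, because $\kappa\le\alpha$. Moreover,
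\[
\sum_{S\ni l}|b_{i,S}|\le\frac{(4/\pi)\,|J_{il}|}{(1-4\lambda/\pi)^2}\le2|J_{il}|,
\]
and summing over $i$ gives the third.
\end{proof}

\begin{remark}
The guarantee cannot be replaced by parameter recovery. If $g(x)=Cx$ for a sufficiently small antisymmetric matrix $C$, then $\sum_j(c_j(x^j)-c_j(x))=x^\top Cx=0$, so the steady state is uniform for every such $C$. On the other hand, suppose that $|\theta-\theta^*|\le L\|\mu_\theta-\mu_*\|^{1/p}$ for all $\theta\in\Theta$, with $p$ fixed and $L$ polynomial. Then the same algorithm recovers $\theta^*$ to inverse polynomial accuracy in polynomial time.
\end{remark}

\section{An Exactly Solvable Example}

Algorithm~\ref{alg:main} chooses its test functions adaptively. The following example shows that they cannot be replaced by the correlations of a fixed order, even under \eqref{eq:class}.

\begin{proposition}\label{prop:example}
For every $2\le q\le n$, there are $\theta,\theta'\in\Theta_{n,2,\alpha}$ such that $\mu_\theta$ and $\mu_{\theta'}$ have the same marginal on every set of fewer than $q$ spins, and
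\[
\|\mu_\theta-\mu_{\theta'}\|\ge\frac{(\kappa/4)^q}{q!}.
\]
\end{proposition}

\begin{proof}
Let $t=\kappa/4$ and $g_i(x)=x_i\sum_jC_{ij}x_j$, where the nonzero entries of $C$ are
\[
C_{11}=t,\qquad C_{j-1,j}=t\quad(2\le j\le q),\qquad C_{j+1,j}=-t\quad(2\le j\le q-1).
\]
The three quantities in \eqref{eq:class} are at most $t$, $2t$ and $4t$, so this defines $\theta\in\Theta_{n,2,\alpha}$. We have
\begin{equation}\label{eq:gen}
n(P_\theta-I)\chi_S=-|S|\chi_S+\sum_{j=1}^qC_j(S)\,\chi_{S\triangle\{j\}},\qquad C_j(S)\triangleq\sum_{i\in S}C_{ij}.
\end{equation}
Set $v_0=1$ and $v_{q+1}=0$, and let $v_1,\ldots,v_q$ solve
\begin{equation}\label{eq:rec}
v_l=\frac tl\,(v_{l-1}+v_{l+1}),\qquad1\le l\le q.
\end{equation}
The right side is a contraction in the supremum norm that preserves nonnegativity. A nonnegative solution therefore exists, and it satisfies $v_l\ge t^l/l!$. With $S_l=\{1,\ldots,l\}$, we claim that $\mu_\theta$ equals
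\[
\mu\triangleq2^{-n}\sum_{l=0}^qv_l\,\chi_{S_l}.
\]
This signed measure has mass one, so it suffices to check that it annihilates the right side of \eqref{eq:gen} for every $S\neq\emptyset$.

If $S=S_l$, only $j=l$ and, when $l<q$, $j=l+1$ contribute. Both have $C_j(S)=t$, so the required identity is \eqref{eq:rec}. Suppose that $S$ is none of $S_0,\ldots,S_q$. A contribution requires $S\triangle\{j\}=S_l$, where $l\le j-2$ or $j+1\le l\le q$. If $j=1$, then $1\notin S$. If $j\ge2$, then $S$ contains neither of $j-1$ and $j+1$ in the first case, and both in the second. In every case $C_j(S)=0$, which proves the claim.

Let $\theta'$ be obtained by changing the sign of $C_{q-1,q}$. The new chain is the image of the old one under $x\mapsto x^q$. Hence $\mu_\theta-\mu_{\theta'}=2^{1-n}v_q\chi_{S_q}$. This signed measure has norm $v_q$, and its marginals on fewer than $q$ spins vanish.
\end{proof}

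For fixed $\alpha$ and $\varepsilon=1/n$, the exact marginals thus determine the steady state to accuracy $\varepsilon$ only if their order is $\Omega(\log n/\log\log n)$, and the number of such marginals is superpolynomial. Moreover, neither distribution in the example is a Markov random field of order less than $q$. If one were, both would be by symmetry, and two such fields with the same marginals of order less than $q$ coincide.

\section{Conclusion}

For rapidly mixing affine families of Markov chains, learning the steady state from snapshots is polynomial-time equivalent to distinguishing two known models. A branching estimator supplies the necessary test for weakly interacting non-reversible spin systems, whose steady states can therefore be learned in polynomial time whether or not their parameters are identifiable.

Several questions remain. Our results assume that the model is well specified and that every chain in the family mixes. The dependence of Theorem~\ref{thm:spin} on $\varepsilon$ matches, up to logarithms, that of estimating the bias of a single spin, but its exponents in $n$ and $d$ are large. The threshold $\kappa$ is well below the value $1$ up to which path coupling gives mixing. By Theorem~\ref{thm:equiv}, learnability in the intermediate range is decided by the complexity of the pair test. Finally, Corollary~\ref{cor:ising} returns a chain with polynomial rates, and we do not know whether Ising rates can be returned or whether the bound on the in-degree can be removed.

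\end{document}
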